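# Constraints Alone Can Force the Worst-Case Regret in Linear Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe exploration in episodic Constrained Markov Decision Processes (CMDPs) with linear transition kernels. Ding, Wei, Yang, Wang, and Jovanović bound regret and constraint violation by $\tilde O(dH^{2.5}\sqrt T)$, for feature dimension $d$, horizon $H$, and $T$ steps. Later work reaches $\tilde O(dH\sqrt T)$, the worst-case rate without constraints. One may hope to go further and match the unconstrained minimax regret of whatever feature maps are given. We show that this is impossible with multiple constraints. For $H\ge d$, we construct feature maps on which every unconstrained problem has regret $\tilde O(H\sqrt{dT})$, while $H/2$ known constraints force regret or violation $\Omega(dH\sqrt T)$. The Slater margin is $\Omega(H)$, and violations may cancel across episodes. A variant with $d\ge H^4$ gives a gap of $\tilde\Omega(\sqrt H)$ against every reward function, linear or not. Finally, in a family of models that contains both examples, any number of constraints raises the sample complexity by a factor of at most $O(\sqrt D)$, where $D$ counts the unknown parameters. Our first example attains this factor up to a logarithm.

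## 1 Introduction

In Safe Reinforcement Learning, an agent maximizes its expected reward while keeping expected utilities above given thresholds. Ding et al. [1] analyzed a primal-dual policy optimization algorithm for this task when the transition kernel is linear in known features. They view one factor of $H$ in their bounds as the price of the constraint, and they remark that the formulation extends to several constraints.

In the worst case over feature maps, that price has since disappeared. Yu, Bae, and Lee [3] obtain $\tilde O(dH\sqrt T)$ for one constraint and large $d$, matching the lower bound of Zhou, Gu, and Szepesvári [2]. However, the instances in [2] are hard before any constraint is added. They do not tell us what constraints cost on feature maps that are otherwise easy. This leaves a question:

**Can the bounds of [1] be improved to the unconstrained minimax regret of the same feature maps?**

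**Contribution.** We answer this question negatively for multiple constraints. The table omits logarithms.

| | Unconstrained rewards | Unconstrained regret | Constrained regret or violation |
|---|---|---|---|
| Theorem 1 | all linear rewards, unknown | $O(H\sqrt{dT}+d\sqrt{HT})$ | $\Omega(dH\sqrt T)$ |
| Theorem 2 ($d\ge H^4$) | all rewards, known | $O(\sqrt{dHT})$ | $\Omega(H\sqrt{dT})$ |

The feature maps do not depend on $T$, and the upper bounds hold for every kernel they can represent. On the hard instances, the constraints do not even lower the optimal value. They only prevent the agent from concentrating its learning on one step of the episode. Theorem 3 limits the size of such gaps, regardless of the number of constraints.

**Related Work.** Known polynomial separations between constrained and unconstrained learning have other causes. The lower bounds in [4, 5] require exact feasibility and grow as the safety margin shrinks. The lower bound in [6] grows with the number of constraints, but concerns offline data. Miryoosefi and Jin [7] reduce constrained learning to reward-free exploration with little overhead. Theorem 2 shows that learning each reward separately is not an equally good substitute.

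We exploit the fact that an optimal value can be cheaper to estimate than an optimal policy, shown for contextual bandits by Kong, Valiant, and Brunskill [9]. The closest work is that of Maiti, Xu, and Jamieson [8], who use norm estimation to separate adaptive from nonadaptive best-arm identification. The idea of comparing blocks by their norms and then learning a single block is theirs, and Lemma 3 is a version of their norm estimate. Lemma 4 adapts the weak regularity argument of Frieze and Kannan [10]. The sampling rule in Theorem 3 follows the Gaussian-width designs of [8, 11]. To our knowledge, the separations for CMDPs, the treatment of arbitrary rewards, and the converse are new.

## 2 Problem Setup

An episodic CMDP has a measurable state space, a finite action space $\mathcal A$, a horizon $H$, a fixed initial state $x_1$, and kernels $\mathbb P_h$. Its rewards $r_h$ and utilities $g^1_h,\dots,g^m_h$ are deterministic and take values in $[0,1]$. For a Markov policy $\pi$, let $V^\pi_\diamond$ be the expected total of $\diamond\in\{r,g^1,\dots,g^m\}$. In episode $k$, the agent plays a policy $\pi^k$ and observes its trajectory, with the rewards and utilities along it.

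**Learning Performance.** Let $\pi^\star$ maximize $V_r^\pi$ subject to $V^\pi_{g^i}\ge b_i$ for all $i$. With $T=HK$, define
$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_r^{\pi^\star}-V_r^{\pi^k}\big),\qquad
\mathrm{Violation}(K)=\max_i\Big[\sum_{k=1}^K\big(b_i-V_{g^i}^{\pi^k}\big)\Big]_+ .
$$
The problem is unconstrained if $m=0$. It has Slater margin $\gamma$ if some policy exceeds every threshold by $\gamma$. Throughout, $C$ and $c$ are positive absolute constants, and $\iota=\log(H/p)$ for a failure probability $p$.

**Linear Function Approximation.** We use the model of [1].

**Assumption 1 (Linear Kernel).** For known maps $\psi$ into $\mathbb R^{d_1}$ and $\varphi$ into $\mathbb R^{d_2}$, with $d_1,d_2\le d$,
$$
\mathbb P_h(x'\mid x,a)=\langle\psi(x,a,x'),\theta_h\rangle,\qquad \diamond_h(x,a)=\langle\varphi(x,a),\theta_{\diamond,h}\rangle .
$$
Here $\|\theta_h\|\le\sqrt{d_1}$ and $\|\theta_{\diamond,h}\|\le\sqrt{d_2}$. Also, $\|\int\psi(x,a,x')V(x')dx'\|\le\sqrt{d_1}H$ whenever $0\le V\le H$.

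Let $\mathcal M(\psi,\varphi)$ be the class of all unconstrained MDPs that satisfy Assumption 1 with these maps.

## 3 Proposed Construction

Fix $d\ge5$ and $H\ge8$. Let $n=d-1$, let $N$ be the largest power of two with $N\le H/4$, and put $D=Nn$. An episode contains at most one *trial*, a transition whose law is unknown. A coin decides whether the trial is *paid* or *free*, and the agent decides at which step it occurs.

**Transitions.** An action is a triple $(j,i,s)$ with $j\in\{0,\dots,N\}$ and $i\in[N]$. Below, $o\in\{\mathrm{paid},\mathrm{free}\}$.

1. From $x_1$, the agent moves to the waiting state $\mathsf W(\mathrm{paid},j)$ or $\mathsf W(\mathrm{free},i)$, each with probability $1/2$. If $j=0$, the first of these is replaced by an absorbing state $\bot$.
2. For $l\ge2$, $\mathsf W(o,l)$ leads to $\mathsf W(o,l-1)$. The state $\mathsf W(o,1)$ leads to a trial state $\mathsf T(o,z)$ with a fresh random $z$.
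3. At step $h$, $\mathsf T(o,z)$ leads to an absorbing state $\mathsf O(o,y)$, $y=\pm1$, with probability $(1+y\langle v,\beta_h\rangle)/2$.

We use two versions, which differ in the direction $v$.

| | Context $z$ | Choice $s$ | Paid $v$ | Free $v$ |
|---|---|---|---|---|
| Model A | Haar orthogonal $n\times n$ matrix | $\{\pm n^{-1/2}\}^n$ | $zs$ | $s$ |
| Model B | uniform unit vector in $\mathbb R^n$ | $\{\pm1\}$ | $zs$ | $0$ |

**Features.** The base measure $dx'$ is the law of $z$ on each family of trial states, and counting measure elsewhere. For the transitions in item 3, set $\psi=\frac12(1,yv)$. For the others, let $\psi$ be the known density followed by $n$ zeros. The valid parameters are exactly $\theta_h=(1,\beta_h)$ with $\|\beta_h\|\le1$. We have $\|\theta_h\|\le\sqrt2$ and $\|\int\psi V\|\le\sqrt2H$.

Let $\varphi\in\{0,1\}^5$ indicate the type of the state: paid trial, $\bot$, $\mathsf O(\mathrm{paid},1)$, $\mathsf O(\mathrm{paid},-1)$, or other. Then Assumption 1 holds. Also $\log|\mathcal A|=O(d+\log H)$, which is within the range allowed in [1].

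Only the *blocks* $\vartheta_l=\beta_{l+2}$, $l\in[N]$, affect trajectories. Write $\vartheta=(\vartheta_1,\dots,\vartheta_N)\in\mathbb R^D$.

**Values.** Let $\kappa=\mathbb E\max_s\langle e,zs\rangle$ for a unit vector $e$. A coordinate of a uniform unit vector has second moment $1/n$ and fourth moment at most $3/n^2$. By Hölder's inequality, $\kappa\in[3^{-1/2},1]$ in Model A, and $\sqrt n\,\kappa\in[3^{-1/2},1]$ in Model B.

For a policy $\pi$, let $q_j$ be the probability of choosing $j$ at $x_1$. Let $\kappa u_j$ be the mean of $v$ in a paid trial at step $j+2$. Then $\|u_j\|\le1$, and choosing $s$ to maximize $\langle e,zs\rangle$ gives $u_j=e$. Every linear reward has value
$$
V_r^\pi=q_0\alpha_0+\sum_{j=1}^Nq_j\big(\alpha_j+w_j\kappa\langle u_j,\vartheta_j\rangle\big),\qquad |w_j|\le H/4, \tag{1}
$$
where $\alpha_j$ and $w_j$ depend only on $r$. Choices made for the free trial do not affect (1).

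**The Constrained Problem.** Pay reward $1$ in $\mathsf O(\mathrm{paid},1)$ at the last $B=H-N-2\ge H/2$ steps. Let $M$ be an $N\times N$ Hadamard matrix whose first row is all ones. For $i=2,\dots,N$, the utility $g^{i,\pm}$ equals $(1\pm M_{ij})/2$ at a paid trial at step $j+2$, and equals $1$ at $\bot$. All other rewards and utilities are zero, and all thresholds are $1/4$. Thus
$$
V_r^\pi=\frac B4\sum_{j=1}^Nq_j\big(1+\kappa\langle u_j,\vartheta_j\rangle\big),\qquad
V^\pi_{g^{i,\pm}}=\frac14\sum_{j=1}^Nq_j(1\pm M_{ij})+\frac{H-1}2q_0 . \tag{2}
$$
There are $2N-2\le H/2$ constraints. Choosing $j=0$ gives a Slater margin of at least $H/4$.

## 4 Regret and Constraint Violation Analysis

**Theorem 1 (Linear Kernel MDP: Price of Constraints).** Let $\psi,\varphi$ be the feature maps of Model A.

(i) For every $K$ and $p\in(0,1)$, there is an algorithm with bandit feedback such that, on every MDP in $\mathcal M(\psi,\varphi)$, with probability $1-p$,
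$$\mathrm{Regret}(K)\le C\big(H\sqrt{dT}+d\sqrt{HT}\big)\sqrt{\log(H/p)}.$$

(ii) Let $K\ge d^2H^4$. For every algorithm for problem (2), even one that knows the reward and utilities, there is a valid kernel on which, with probability at least $1/10$,
$$\max\{\mathrm{Regret}(K),\mathrm{Violation}(K)\}\ge c\,dH\sqrt T .$$

The two bounds differ by a factor of order $\sqrt{\min\{d,H\}/\iota}$. Since (i) has no logarithm in $T$, the gap persists as $T\to\infty$. For $H\ge d$, the constraints turn a square-root dependence on $d$ into a linear one. For $d\ge H$, they cost a factor $\sqrt H$. Part (i) covers every normalized Lagrangian relaxation of (2), so the constrained problem is polynomially harder than all of its relaxations.

### 4.1 Proof Outline of Theorem 1

We state the main lemmas here and prove them in Appendices A and B.

**Lower Bound Analysis.** Given a trajectory, let $\xi\in\mathbb R^D$ equal $yv$ in the block that was tried and zero elsewhere. Put $\xi=0$ if there was no trial. Under any policy, the law of the trajectory has density
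$$
1+\langle\xi,\vartheta\rangle \tag{3}
$$
with respect to its law at $\vartheta=0$. Define $I_\pi=\mathbb E_{\pi,0}[\xi\xi^\top]$. The *transcript* consists of the agent's observations and internal randomness.

**Lemma 1 (Posterior Mean).** In any model of the form (3), let $\vartheta=A\sigma$ for a matrix $A$ and uniform $\sigma\in\{\pm1\}^D$. Suppose that always $|\langle\xi,A\sigma\rangle|\le1/2$. If $\bar\sigma$ is the mean of $\sigma$ given the transcript of $K$ episodes, then
$$\mathbb E\|\bar\sigma\|^2\le8K\sup_\pi\operatorname{tr}(A^\top I_\pi A).$$

Lemma 1 leaves the agent free to spend all its information on one block. The constraints make this insufficient.

**Lemma 2 (Safety Requires Many Blocks).** Let $\vartheta=\Delta\sigma$ with $0<\Delta\sqrt n\le1$. Put $\delta=B\kappa\Delta\sqrt n/8$ and assume $20\delta\le N^{-1/2}$. Suppose a finite list of policies has average reward at least $V_r^{\pi^\star}-\delta$ and all average utilities at least $1/4-\delta$. Then the average $\bar u$ of their vectors $(q_1u_1,\dots,q_Nu_N)$ satisfies
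$$\langle\bar u,\sigma\rangle\ge\|\bar u\|\sqrt D/4>0 .$$

**Unconstrained Regret Analysis.** By (1), block $j$ is worth $\alpha_j+|w_j|\kappa\|\vartheta_j\|$. It therefore suffices to estimate all $N$ norms and a single direction.

**Lemma 3 (Norms Are Cheaper than Directions).** In Model A, suppose $\|\vartheta_i\|$ is known to within $2\epsilon\le1$. Using only free trials, with failure probability $p'$, one can estimate

- $\|\vartheta_i\|$ to within $\epsilon$ in $Cn\epsilon^{-2}\log(2/p')$ episodes;
- $\vartheta_i$ to within $\epsilon$ in $Cn^2\epsilon^{-2}\log(2/p')$ episodes.

At accuracy $\epsilon$, the unconstrained agent thus needs about $(Nn+n^2)/\epsilon^2$ episodes. The constrained agent needs about $Nn^2/\epsilon^2$.

## 5 Further Results on Arbitrary Rewards and Tightness

**Arbitrary Rewards.** Theorem 1 compares with rewards that are linear in $\varphi$. One might suspect that a richer reward could imitate the constraints. In Model B, none can.

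**Theorem 2 (Arbitrary Rewards).** Consider Model B with $d\ge H^4$. It has at most $H^2$ actions.

(i) For every known measurable reward with values in $[0,1]$, every $K$, and every $p\in(0,1)$, there is an algorithm such that, on every valid kernel, with probability $1-p$,
$$\mathrm{Regret}(K)\le C\sqrt{dHT\log(H/p)}.$$

(ii) The statement of Theorem 1(ii) holds with lower bound $cH\sqrt{dT}$.

The value of a block is no longer a function of its norm. The next lemma shows that the norm and a few linear measurements nearly determine it.

**Lemma 4 (Weak Regularity on the Sphere).** Let $G(v)=\mathbb E|\mu(z)+w\langle v,z\rangle|$, where $z$ is a uniform unit vector in $\mathbb R^n$, $\mu$ is bounded and measurable, and $|w|\le1$. For every $R>0$ and integer $J\ge1$, there is a subspace $W$ with $\dim W<J$ such that
$$|G(v)-G(v')|\le6R/\sqrt{nJ}$$
whenever $\|v\|=\|v'\|\le R$ and $v,v'$ have the same projection on $W$.

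**Tightness.** We next bound the largest possible gap, measured in sample complexity, over the following family.

**Assumption 2 (Single Outcome).** Trajectory laws have the form (3) for a known bounded statistic $\xi\in\mathbb R^D$. The parameter ranges over all $\vartheta$ with $\sup|\langle\xi,\vartheta\rangle|\le1$. There is a known statistic $f\in[-1,1]$ with $\mathbb E_{\pi,0}f=0$ for all $\pi$, such that
$$V_\diamond^\pi=\alpha_\diamond(\pi)+w_\diamond\,\mathbb E_{\pi,\vartheta}f$$
for the reward and each utility, with known $\alpha_\diamond$ and known $|w_\diamond|\le H$.

Problem (2) satisfies Assumption 2 in both models, with $f=y$ after a paid trial and $f=0$ otherwise.

**Theorem 3 (Largest Gap).** Let Assumption 2 hold and let $U\ge1$. Suppose that, for arbitrarily small $\epsilon$, some algorithm uses at most $U/\epsilon^2$ episodes and returns a policy that maximizes $\mathbb E_{\pi,\vartheta}f$ to within $\epsilon$, with probability $0.95$ for every $\vartheta$.

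Then, for any number of constraints and all sufficiently small $\epsilon$,
$$C\sqrt D\,U/\epsilon^2$$
episodes suffice to return a policy that is $H\epsilon$-optimal and violates each constraint by at most $H\epsilon$, with probability $0.95$ on every feasible instance.

For Model A with $H=d$, the hypothesis holds with $U=Cd^2\log d$, and $c\sqrt D\,U/(\epsilon^2\log d)$ episodes are necessary.

## 6 Concluding Remarks

We have shown that constraints can raise the regret of a linear kernel class from $\tilde O(H\sqrt{dT})$ to the worst-case rate $dH\sqrt T$. A polynomial gap remains against all reward functions. Under Assumption 2, the largest gap in sample complexity is $\tilde\Theta(\sqrt D)$.

Our examples use $\Theta(H)$ constraints, and we claim no separation for a single constraint. The converse concerns sample complexity under Assumption 2. Extending it to regret and to all linear kernel MDPs remains open.

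## References

[1] D. Ding, X. Wei, Z. Yang, Z. Wang, and M. R. Jovanović. Provably efficient safe exploration via primal-dual policy optimization. AISTATS, 2021.

[2] D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. arXiv:2012.08507.

[3] K. Yu, S. Bae, and D. Lee. Near-optimal primal-dual algorithm for learning linear mixture CMDPs with adversarial rewards. arXiv:2603.27884.

[4] S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270.

[5] A. Pacchiano, M. Ghavamzadeh, and P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016.

[6] F. Chen, J. Zhang, and Z. Wen. A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147.

[7] S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. arXiv:2107.05216.

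[8] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

[9] W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111.

[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[11] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.

[12] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

## A Preliminaries

We use three standard facts.

**(F1)** From $C\lceil a^2/\epsilon^2\rceil\log(2/p')$ i.i.d. real samples of variance at most $a^2$, the median of means has error at most $\epsilon$ with probability $1-p'$.

**(F2)** The average $\bar X_t$ of $t$ i.i.d. vectors of norm at most $a$ satisfies
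$$\Pr\big(\|\bar X_t-\mathbb EX\|>a(1+x)/\sqrt t\big)\le e^{-x^2/2}\quad\text{for }x\ge0 .$$
This follows from McDiarmid's inequality.

**(F3)** For real $S$ and $\rho\ge0$, the difference $|\sqrt{S_+}-\rho|$ is at most $|S-\rho^2|^{1/2}$. If $\rho>0$, it is also at most $|S-\rho^2|/\rho$.

Let $P_\vartheta$ denote the law of the transcript. Suppose $|\langle\xi,\vartheta'\rangle|\le1/2$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$, applied to (3), give
$$
\mathrm{KL}(P_\vartheta\|P_{\vartheta'})\le2\,\mathbb E_\vartheta\sum_{k=1}^K(\vartheta-\vartheta')^\top I_{\pi^k}(\vartheta-\vartheta'). \tag{4}
$$

**Proof of Lemma 1.** This is an Assouad-type argument. Fix all coordinates of $\sigma$ except $\sigma_i$, and let $p_+,p_-$ be the two transcript densities. The posterior mean of $\sigma_i$ then has second moment
$$
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2 .
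$$
The right side is at most the KL divergence in either direction. By Jensen's inequality, hiding the other coordinates can only decrease the second moment. Writing $\sigma^{(i)}$ for $\sigma$ with coordinate $i$ flipped, (4) yields
$$
\mathbb E\bar\sigma_i^2\le\mathbb E\,\mathrm{KL}(P_{A\sigma}\|P_{A\sigma^{(i)}})\le8\,\mathbb E\sum_{k=1}^K(A^\top I_{\pi^k}A)_{ii}.
$$
Summing over $i$ completes the proof. ∎

## B Proof of Regret and Constraint Violation Bounds

### B.1 Proof of the Lower Bounds

**Proof of Lemma 2.** All blocks have norm $\Delta\sqrt n$. Choosing $j$ uniformly in $[N]$, with $u_j=\vartheta_j/\|\vartheta_j\|$, is feasible and maximizes the reward even without constraints. Let $\bar q=(\bar q_1,\dots,\bar q_N)$ and $\bar q_0$ be the average choice probabilities of the list. By (2), the reward condition reads
$$
\frac B4\Big[\bar q_0+\kappa\Delta\big(\sqrt n-\langle\bar u,\sigma\rangle\big)\Big]\le\delta .
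$$
Block $j$ of $\bar u$ has norm at most $\bar q_j$, so both terms in the bracket are nonnegative. Hence $\bar q_0\le8\delta/H$ and $\langle\bar u,\sigma\rangle\ge\sqrt n/2$.

For $i\ge2$, the two utility conditions give $|(M\bar q)_i|\le4\delta+2H\bar q_0\le20\delta$. Therefore
$$
N\|\bar u\|^2\le N\|\bar q\|^2=\|M\bar q\|^2\le1+N(20\delta)^2\le2 .
$$
It follows that $\|\bar u\|\sqrt D/4\le\sqrt{2n}/4\le\langle\bar u,\sigma\rangle$, and $\bar u\ne0$. ∎

**Proof of Theorems 1(ii) and 2(ii).** Draw $\sigma$ uniformly and set $\Delta=\sqrt{D/K}/24$. Since $K\ge d^2H^4$,
$$\Delta\sqrt n\le\frac12,\qquad20\delta\sqrt N\le\frac{20HnN}{192\sqrt K}\le1 .$$
Thus Lemmas 1 and 2 apply.

Form $\bar u$ from any finite list of policies determined by the transcript. Let $X=\langle\bar u,\sigma\rangle/(\|\bar u\|\sqrt D)$, with $X=0$ if $\bar u=0$. Since $\|\xi\|\le1$, Lemma 1 gives
$$
\mathbb EX\le\mathbb E\|\bar\sigma\|/\sqrt D\le\sqrt{8K\Delta^2/D}\le1/8 .
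$$
Markov's inequality for $X+1\ge0$ gives $\Pr(X\ge1/4)\le9/10$. By Lemma 2, there is a $\sigma$ for which, with probability at least $1/10$, the average reward or some average utility falls short by more than
$$
\delta=\frac{B\kappa n}{192}\sqrt{\frac NK}\ \ge\ c\,\kappa dH\sqrt{\frac HK}. \tag{5}
$$
Take the list $\pi^1,\dots,\pi^K$, multiply by $K$, and insert the lower bound on $\kappa$ for each model. ∎

### B.2 Proof of the Unconstrained Regret Bound

**Proof of Lemma 3.** Request a free trial in block $i$ with direction $s$. Let $Y=2y$ if it takes place, and $Y=0$ otherwise. Then $\mathbb E[Y\mid s]=\langle\vartheta_i,s\rangle$ and $\mathbb E[Y^2\mid s]=2$. For uniform $s$, the vector $nYs$ has mean $\vartheta_i$ and norm at most $2n$. The second claim follows from (F2).

For the first claim, write $\rho=\|\vartheta_i\|$. Add $2\epsilon$ to the given estimate, which we may take nonnegative, to obtain $R$ with
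$$\max\{\rho,2\epsilon\}\le R\le\rho+4\epsilon\le3.$$
Draw $s$ uniformly and use it in two batches of $\tau=\lceil n/R^2\rceil$ episodes. Let $Z$ be $n$ times the product of the two batch averages of $Y$. Then $\mathbb EZ=\rho^2$. Since $\mathbb E\langle\vartheta_i,s\rangle^4\le3\rho^4/n^2$,
$$
\mathbb EZ^2\le n^2\,\mathbb E\big(\langle\vartheta_i,s\rangle^2+2/\tau\big)^2\le11R^4 .
$$
By (F1), $CR^2\epsilon^{-2}\log(2/p')$ independent copies give an estimate $S$ with $|S-\rho^2|\le R\epsilon/5$. Since $\tau R^2\le n+9$, this uses the claimed number of episodes. Finally, $R\le5\max\{\rho,\epsilon\}$, so (F3) gives $|\sqrt{S_+}-\rho|\le\epsilon$. ∎

**Proof of Theorem 1(i).** First play each $j\in\{0,\dots,N\}$ for $\lceil C\iota\rceil$ episodes with uniformly random $s$. Each $j$ has at most three possible sequences of state types, and each has probability at least $1/4$. With probability $1-p/2$ all of them are observed, which reveals every $\alpha_j$ and $w_j$. The regret so far is at most $H\min\{K,CN\iota\}\le CH\sqrt{NK\iota}$.

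Put $Q=n(N+n)\iota$. Let $L$ be the largest positive integer with $4^L\le K/Q$, or zero if there is none. Initialize all estimates at zero, where their errors are at most $1$. In phase $\ell=1,\dots,L$, use free trials as follows.

1. Estimate every norm $\|\vartheta_i\|$ to within $2^{-\ell}$.
2. Select the choice $\hat j$ with the best estimated value.
3. If $\hat j\ne0$, estimate $\vartheta_{\hat j}$ to within $2^{-\ell}$.

Give each estimate the failure probability
$$
p_\ell=p\,2^{-(L-\ell+2)}/(N+1). \tag{6}
$$
These sum to at most $p/2$. By Lemma 3, phase $\ell$ lasts at most $CQ4^\ell(L-\ell+1)$ episodes.

On the paid branch, always act greedily for the estimates of the last completed phase. If a unit vector $e$ maximizes $\langle e,\hat\vartheta_j\rangle$, then
$$\|\vartheta_j\|-\langle e,\vartheta_j\rangle\le2\|\hat\vartheta_j-\vartheta_j\|.$$
So after phase $\ell$, the choice of block and the choice of direction each lose at most $2(H/4)2^{-\ell}$ per episode. The algorithm stops after $K$ episodes. Its remaining regret is at most
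$$
CHQ\sum_{\ell=1}^L2^\ell(L-\ell+1)+HK2^{-L}\le CH\sqrt{QK}.
$$
Since $Q\le d(H+d)\iota$, the claim follows. ∎

## C Further Results: Proof of Theorem 2(i)

**Proof of Lemma 4.** For $\|v\|\le R$, put $Z_v=\sqrt n\langle v,z\rangle/R$. Then $\mathbb EZ_v^2\le1$ and $\mathbb EZ_v^4\le3$. Work in the Hilbert space of square-integrable functions of $(z,t)$, with Lebesgue measure on $t\in\mathbb R$. Define
$$
\chi_v(z,t)=\sqrt{1+t^2}\,\big(\mathbf 1\{0<t<Z_v\}-\mathbf 1\{Z_v<t<0\}\big),
$$
$$
\eta(z,t)=\frac{w\,\operatorname{sign}\big(\mu(z)+wRt/\sqrt n\big)}{\sqrt{1+t^2}} .
$$
The fundamental theorem of calculus gives
$$G(v)-G(0)=\frac R{\sqrt n}\langle\eta,\chi_v\rangle .$$
Moreover, $\|\eta\|^2\le4$ and $\|\chi_v\|^2=\mathbb E(|Z_v|+|Z_v|^3/3)\le2$.

Start with an empty list of vectors. Let $\eta'$ be the projection of $\eta$ on the span of $\chi_{v_i}$ for the listed vectors $v_i$. Whenever some $v$ in the ball has $|\langle\eta-\eta',\chi_v\rangle|>\sqrt{8/J}$, add it to the list. Each addition increases $\|\eta'\|^2$ by more than $4/J$, so fewer than $J$ vectors are added. Let $W$ be their span. By continuity, the search may be restricted to a fixed countable dense set, which makes the choice of $W$ measurable.

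For $v,v'$ as in the statement, some orthogonal map fixes $W$ pointwise and sends $v$ to $v'$. Rotation invariance gives $\langle\chi_{v_i},\chi_v\rangle=\langle\chi_{v_i},\chi_{v'}\rangle$ for all $i$. Hence $\langle\eta',\chi_v-\chi_{v'}\rangle=0$, and
$$|\langle\eta,\chi_v-\chi_{v'}\rangle|\le2\sqrt{8/J}\le6/\sqrt J.\qquad∎$$

Fix a known reward in Model B. Every decision other than the choice of $j$ and the sign at the paid trial can be made optimally without knowing $\vartheta$. The optimal value after choosing $j\ge1$ is $F_j(\vartheta_j)$, where
$$
F_j(\beta)=\alpha_j+\mathbb E|\mu_j(z)+w_j\langle\beta,z\rangle|
$$
with known $\alpha_j$, known bounded $\mu_j$, and known $|w_j|\le H/4$. The value of $j=0$ is known. The function $F_j$ is $H/\sqrt n$-Lipschitz. Choosing signs greedily for an estimate $\hat\beta$ loses at most
$$
2|w_j|\,\mathbb E|\langle\hat\beta-\vartheta_j,z\rangle|\le H\|\hat\beta-\vartheta_j\|/\sqrt n . \tag{7}
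$$

Each episode that chooses $j$ provides a sample $X$, equal to $2n\,ys\,z$ after a paid trial and zero otherwise. These samples are i.i.d. whatever signs are played. They satisfy $\mathbb EX=\vartheta_j$, $\|X\|\le2n$, and $\mathbb E[XX^\top]=2nI$.

**Lemma 5 (Value Estimation).** With probability $1-p'$, the value $F_j(\vartheta_j)$ can be estimated to within $H\epsilon$ from $C\sqrt n\,\epsilon^{-2}\log(2/p')$ samples, for any $\epsilon\in(0,1]$.

**Proof.** Let $\bar X_0,\bar X_1,\bar X_2$ be averages of three independent batches of size $t$. Define
$$v=\vartheta_j-\bar X_0,\qquad v_i=\bar X_i-\bar X_0,\qquad R=6n/\sqrt t,\qquad e=n^{3/4}/\sqrt t .$$
By Markov's inequality, $\|v\|\le R$ with probability at least $17/18$.

Condition on $\bar X_0$. Apply Lemma 4 with $J=\lceil\sqrt n\rceil$ to $G(\cdot)=(F_j(\bar X_0+\cdot)-\alpha_j)/H$. Let $P$ and $P_\perp$ be the projections on $W$ and $W^\perp$. Put
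$$\rho=\|P_\perp v\|,\qquad S=\langle P_\perp v_1,P_\perp v_2\rangle.$$
The vectors $v_1,v_2$ are independent, with mean $v$ and covariance at most $(2n/t)I$. Hence $\mathbb ES=\rho^2$, and
$$
\mathbb E\|P(v_1-v)\|^2\le2e^2,\qquad
\operatorname{Var}S\le\frac{4n\rho^2}t+\frac{4n^3}{t^2}\le4e^2(\rho+e)^2 .
$$
With total probability at least $1-2/18-4/81>3/4$, we therefore have
$$\|v\|\le R,\qquad\|P(v_1-v)\|\le6e,\qquad|S-\rho^2|\le9e(\rho+e).$$
By (F3), the last inequality implies $|\sqrt{S_+}-\rho|\le18e$.

Take a unit vector $u\in W^\perp$, and set $\hat v=Pv_1+\sqrt{S_+}\,u$ and $v'=Pv+\rho u$. Lemma 4 applies to $v$ and $v'$, so
$$
|G(\hat v)-G(v)|\le\frac{\|\hat v-v'\|}{\sqrt n}+\frac{6R}{\sqrt{nJ}}\le\frac{60\,n^{1/4}}{\sqrt t}.
$$
Choose $t=\lceil3600\sqrt n/\epsilon^2\rceil$. Return the median of $C\log(2/p')$ independent copies of $F_j(\bar X_0+\hat v)$. ∎

**Proof of Theorem 2(i).** We use successive elimination. Let $L$ be the largest positive integer with $4^L\le K/(n\iota)$, or zero if there is none. In phase $\ell\le L$, estimate the value of each surviving $j$ to within $H2^{-\ell}$, using fresh samples and the failure probability (6). Discard choices whose estimate is more than $2H2^{-\ell}$ below the best. After phase $L$, commit to a survivor.

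With probability $1-p/2$, an optimal choice always survives, and every survivor of phase $\ell$ is $4H2^{-\ell}$-optimal. Phase $\ell$ plays each survivor at most $C\sqrt n\,\iota4^\ell(L-\ell+1)$ times. The regret from the choice of $j$ is therefore at most
$$
CHN\sqrt n\,\iota\sum_{\ell=1}^L2^\ell(L-\ell+1)+4HK2^{-L}\le CH(N+\sqrt n)\sqrt{K\iota}.
$$

Before the commitment, each $j$ is played at most $t_0$ times, for a deterministic $t_0\le CK/\sqrt n$. Choose signs greedily for the running average of that block's samples, and restart the average at the commitment. By (7) and (F2), the loss after $t\ge1$ samples is bounded by a variable with sub-Gaussian norm at most $CH\sqrt{n/t}$. With no samples, the loss is at most $H$.

By the triangle inequality for the sub-Gaussian norm, with probability $1-p/2$ these losses sum to at most
$$CH\sqrt{n\iota}\,\big(N\sqrt{t_0}+\sqrt K\big).$$
Since $n\ge N^4$, both contributions are at most $CH\sqrt{nK\iota}$. ∎

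## D Further Results: Proof of Theorem 3

Put $\phi_\pi=\mathbb E_{\pi,0}[f\xi]$, so that $\mathbb E_{\pi,\vartheta}f=\langle\phi_\pi,\vartheta\rangle$. By the Cauchy–Schwarz inequality, $\phi_\pi\phi_\pi^\top\preceq I_\pi$. Directions in the common kernel of the matrices $I_\pi$ affect no trajectory law, so we may assume that this kernel is trivial.

**Design.** Let $I_\star$ maximize $\log\det$ over the closed convex hull of $\{I_\pi\}$. As in [12], first-order optimality gives $\operatorname{tr}(I_\star^{-1}I_\pi)\le D$ for all $\pi$. By continuity, some $I_1$ in the convex hull itself satisfies this bound with $2D$.

Fix a small $\epsilon$ for which the unconstrained algorithm exists, and let $K=\lfloor U/\epsilon^2\rfloor$. Let $I_2=\mathbb E_0[K^{-1}\sum_kI_{\pi^k}]$ be that algorithm's average information at $\vartheta=0$. Fix a policy $\pi_0$ and set
$$\Sigma=(I_1+I_2+I_{\pi_0})/3 .$$
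Then $\Sigma$ is the mean of $I_\pi$ under a known distribution over policies, and $\operatorname{tr}(\Sigma^{-1}I_\pi)\le6D$ for all $\pi$.

Every parameter in the next two steps has $\|\vartheta\|_\Sigma\le6\epsilon\sqrt D$. Since $\Sigma\succeq I_1/3$ and $\xi$ is bounded, we may take $\epsilon$ small enough that all these parameters satisfy $|\langle\xi,\vartheta\rangle|\le1/2$.

**Radius Bound.** We claim that
$$\|\phi_\pi\|_{\Sigma^{-1}}\le\varrho:=14\sqrt U\quad\text{for all }\pi. \tag{8}$$
Let $x=\phi_\pi-\phi_{\pi_0}$ and $a=\|x\|_{\Sigma^{-1}}$. Suppose $a\ge1$, and put $\vartheta=3\epsilon\Sigma^{-1}x/a^2$. Since $\langle x,\vartheta\rangle=3\epsilon$, no policy is $\epsilon$-optimal for both $\vartheta$ and $-\vartheta$. For one of the two signs, the algorithm's success event therefore has probability at most $1/2$ under $P_0$. For that sign, Pinsker's inequality and (4) give
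$$
0.4\le\mathrm{KL}(P_0\|P_{\pm\vartheta})\le2K\vartheta^\top I_2\vartheta\le54U/a^2 .
$$
Thus $a^2\le135U$, which also holds if $a<1$. Since $\|\phi_{\pi_0}\|_{\Sigma^{-1}}^2\le3$, we obtain (8).

**Width Bound.** Define $\Phi(y)=\sup_\pi\langle\phi_\pi,\Sigma^{-1/2}y\rangle$, and let $\omega=\mathbb E\Phi(\zeta)\ge0$ for a standard Gaussian vector $\zeta$. We claim that
$$\omega^2\le C\sqrt D\,U. \tag{9}$$
This is immediate if $\omega<\varrho$, so assume $\omega\ge\varrho$.

Let $y=O\sigma$, where $O$ is Haar orthogonal and $\sigma$ is an independent uniform sign vector. Then $y$ is uniform on the sphere of radius $\sqrt D$. By (8), $\Phi$ is $\varrho$-Lipschitz. Homogeneity and the Gaussian Poincaré inequality give
$$\mathbb E\Phi(y)\ge\omega,\qquad\mathbb E\Phi(y)^2=\mathbb E\Phi(\zeta)^2\le\omega^2+\varrho^2\le2\omega^2 .$$

Run the unconstrained algorithm on $\vartheta=\Delta\Sigma^{-1/2}y$ with $\Delta=6\epsilon/\omega$. Its output $\hat\pi$ satisfies
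$$\langle\phi_{\hat\pi},\vartheta\rangle\ge\Delta\Phi(y)-\epsilon-\Delta\big(\Phi(y)+\Phi(-y)\big)\mathbf 1\{\text{failure}\}.$$
Failure has probability at most $0.05$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\phi_{\hat\pi},\vartheta\rangle\ge\Delta\omega\big(1-2\sqrt{0.1}\big)-\epsilon\ge\epsilon .$$
On the other hand, condition on $O$ and apply Lemma 1 with $A=\Delta\Sigma^{-1/2}O$. Together with (8), this gives
$$
\mathbb E\langle\phi_{\hat\pi},\vartheta\rangle\le\Delta\varrho\,\mathbb E\|\bar\sigma\|\le\Delta^2\varrho\sqrt{48KD}\le C\epsilon\sqrt D\,U/\omega^2 .
$$
Comparing the last two displays proves (9).

**Constrained Algorithm.** Keep $\Sigma$ fixed, and let $\epsilon$ now denote the target accuracy. Draw $t$ independent policies from the distribution defining $\Sigma$ and play each once. Set $\hat\vartheta=\Sigma^{-1}\bar\xi$, where $\bar\xi$ is the average observed statistic. By (3), $\mathbb E\xi=\Sigma\vartheta$ and $\operatorname{Cov}\xi\preceq2\Sigma$.

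Let $E_t=\sup_\pi|\langle\phi_\pi,\hat\vartheta-\vartheta\rangle|$. Consider any sequence of parameters, one for each $t$, and pass to a subsequence along which the covariances converge. Since $\xi$ is bounded, the Lindeberg central limit theorem applies. Second moments are bounded, so expectations of seminorms converge. The Gaussian expectation of a seminorm is monotone in the covariance. Hence
$$
\limsup_{t\to\infty}\ \sup_\vartheta\sqrt t\,\mathbb EE_t\le\sqrt2\,\mathbb E\sup_\pi|\langle\phi_\pi,\Sigma^{-1/2}\zeta\rangle|\le\sqrt2\,(2\omega+\varrho).
$$
By (8), (9), and Markov's inequality, for small $\epsilon$ the choice $t=\lceil C\sqrt D\,U/\epsilon^2\rceil$ gives $E_t\le\epsilon/3$ with probability $0.95$.

On this event, the reward and all utilities of all policies are estimated to within $H\epsilon/3$. Maximize the estimated reward to within $H\epsilon/3$, subject to estimated utilities of at least $b_i-H\epsilon/3$. Every feasible policy meets these conditions. The output is therefore $H\epsilon$-optimal and violates each constraint by at most $2H\epsilon/3$.

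**Necessity.** Take Model A with $H=d$, so that $D\le d^2$. The objective $\mathbb E_{\pi,\vartheta}f$ has the form (1) with $\alpha_j=0$ and $w_j=1/2$. Run the phases of Appendix B.2 with $p=0.05$ and $L=\lceil\log_2(2/\epsilon)\rceil$. They return an $\epsilon$-optimal policy in $Cd^2\epsilon^{-2}\log d$ episodes, so we may take $U=Cd^2\log d$.

For problem (2), apply (5) to the list consisting of the output policy alone. For small $\epsilon$, accuracy $H\epsilon$ with probability $0.95$ requires at least $cd^3/\epsilon^2$ episodes. This is at least a constant multiple of $\sqrt D\,U/(\epsilon^2\log d)$. ∎
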